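# A short proof of the tangency-coderivative condition for directional Hölder metric subregularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ngai, Tron and Tinh proved that a closed multifunction between Banach spaces is metrically subregular of order $\gamma\in(0,1]$ in a given direction if a critical limit set, defined through an abstract subdifferential, does not contain the origin. We give a short proof of this theorem in its full generality. Ekeland's principle and the tangent line inequality for $t^\gamma$ produce a point at which a convex Lipschitz function attains its minimum over the graph. One subgradient inequality then gives all the dual estimates. Besides the convention that normals form a cone, the proof needs only consistency with convex subgradients and a two-term fuzzy optimality rule. The chain rule, locality and separability axioms of the original theorem are not used.

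**Mathematics Subject Classification:** 49J52, 49J53, 90C30.

**Key words:** Error bound, Directional Hölder metric subregularity, Coderivative, Ekeland variational principle.

## 1 Introduction

Many constraint systems and optimality conditions can be written as an inclusion
$$\bar y\in F(x), \tag{1}$$
where $F:X\rightrightarrows Y$ is a multifunction between Banach spaces. We call $F$ *closed* if its graph $\operatorname{gph}F=\{(x,y):y\in F(x)\}$ is closed. A basic question about (1) is whether the residual $d(\bar y,F(x))$ controls the distance from $x$ to the solution set $F^{-1}(\bar y)$. A linear estimate near a solution $\bar x$ is called *metric subregularity*. For degenerate systems one often has only a Hölder estimate, and in optimality theory it may suffice to have it along certain directions.

The following notion covers both situations. Here $B(x,r)$ is the open ball, $\operatorname{cone}A=\bigcup_{\lambda\ge0}\lambda A$, and $d(x,\emptyset)=+\infty$.

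**Definition 1** ([14]). *Let $(\bar x,\bar y)\in\operatorname{gph}F$, $\gamma\in(0,1]$ and $u\in X$. Then $F$ is metrically $\gamma$-subregular at $(\bar x,\bar y)$ in direction $u$ if, for some $\tau,\delta>0$,*
$$d(x,F^{-1}(\bar y))\le\tau\,[d(\bar y,F(x))]^\gamma\qquad\text{for all }x\in B(\bar x,\delta)\cap(\bar x+\operatorname{cone}B(u,\delta)). \tag{2}$$

The choice $u=0$ gives ordinary Hölder metric subregularity.

Coderivative conditions for subregularity were obtained by Zheng and Ng [15], by Gfrerer [5], who introduced critical limit sets, and by Ngai and Tinh [13], who refined these sets. Gfrerer developed the directional theory in [6, 7]. His sequential condition of order one is quoted as a tool in [2, Lemma 3.1] and, recently, in [12, Lemma 4.4]. Nondirectional Hölder and nonlinear estimates were studied by Li and Mordukhovich [11], Kruger [9, 10], and Cuong and Kruger [3].

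The central result of Ngai, Tron and Tinh [14, Theorem 11] treats an arbitrary direction, any order $\gamma\in(0,1]$ and an abstract subdifferential at once. It states that a closed multifunction satisfies (2) if the origin lies outside the critical set of Definition 4 below. Their second-order sufficient conditions are derived from it. The proof in [14] first establishes a slope criterion for the lower semicontinuous envelope of the residual. It then returns to the graph by a second use of Ekeland's principle and applies a fuzzy rule to a sum of four functions.

Our aim is to prove this theorem directly. Applying Ekeland's principle on the graph and then a fuzzy sum rule is a classical scheme (see [5, 8, 9, 11, 15]), and for $\gamma=1$ our argument is a compact form of it. For $\gamma<1$ the obstacle is that $\|y-\bar y\|^\gamma$ is neither convex nor globally Lipschitz. We remove the exponent by a tangent line inequality *before* passing to the dual space. This inequality is familiar from Kurdyka–Łojasiewicz arguments [1], and it appears as an estimate for nonlocal slopes in [3, Lemma 2.3(ii)]. Used at this stage, it leaves a single convex function to be subdifferentiated, and that subdifferential never has to be computed.

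Section 2 contains the reduction to convex minimization. Section 3 proves the theorem and compares the argument with earlier ones.

## 2 Error bounds and convex minimization on the graph

Throughout, $X$ and $Y$ are Banach spaces, and $Z=X\times Y$ carries the norm $\|(x,y)\|=\|x\|+\|y\|$. The only external result we use is Ekeland's principle, in the following form.

**Theorem 2** ([4]). *Let $(M,d)$ be a complete metric space, $f:M\to[0,+\infty)$ a lower semicontinuous function, $p\in M$ and $\sigma>0$. There is $z_0\in M$ such that*
$$f(z_0)\le f(p),\qquad \sigma d(z_0,p)\le f(p),\qquad f(z_0)\le f(z)+\sigma d(z,z_0)\quad\text{for all }z\in M.$$

The next lemma turns a violation of the Hölder error bound into a minimization problem with a convex objective.

**Lemma 3.** *Let $F:X\rightrightarrows Y$ be closed, with $0\in F(0)$, and let $\gamma,\varepsilon\in(0,1]$. Suppose that $(a,b)\in\operatorname{gph}F$ satisfies*
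$$\|b\|^\gamma<\gamma\varepsilon^2\rho,\qquad\text{where }\rho:=d(a,F^{-1}(0)). \tag{3}$$
*Then there is $z_0=(x_0,y_0)\in\operatorname{gph}F$ such that, with $r:=\|y_0\|$ and $\theta:=\varepsilon r^{1-\gamma}$,*
$$\|x_0-a\|<\varepsilon\rho,\qquad 0<r^\gamma<\varepsilon^2\rho, \tag{4}$$
*and $z_0$ minimizes over $\operatorname{gph}F$ the convex Lipschitz function*
$$h(x,y):=\|y\|+\theta\,\|(x,y)-z_0\|.$$

*Proof.* Apply Theorem 2 to $f(x,y)=\|y\|^\gamma$ on $\operatorname{gph}F$, with $p=(a,b)$ and $\sigma=\gamma\varepsilon$. By (3), the resulting point satisfies $\|x_0-a\|<\varepsilon\rho$ and $r^\gamma<\varepsilon^2\rho$. The first inequality gives $x_0\notin F^{-1}(0)$, so $r>0$.

For $(x,y)\in\operatorname{gph}F$, the last assertion of Theorem 2 and the concavity of $t\mapsto t^\gamma$ give
$$-\gamma\varepsilon\|(x,y)-z_0\|\le\|y\|^\gamma-r^\gamma\le\gamma r^{\gamma-1}(\|y\|-r).$$
Dividing by $\gamma r^{\gamma-1}$, we obtain $h(x,y)\ge r=h(z_0)$. □

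## 3 Directional Hölder metric subregularity

### 3.1 Subdifferentials and the critical limit set

Let $\partial$ be a subdifferential operator on $Z$. For a closed set $C\subseteq Z$ with indicator function $\delta_C$, put $N(C,z):=\partial\delta_C(z)$ for $z\in C$. As in [14], this set is assumed to be a cone. The coderivative of a closed multifunction $F$ at $(x,y)\in\operatorname{gph}F$ is
$$D^*F(x,y)(y^*):=\{x^*\in X^*:(x^*,-y^*)\in N(\operatorname{gph}F,(x,y))\}.$$

We require two properties of $\partial$, for every convex Lipschitz function $h:Z\to\mathbb R$.

**(A1)** If $z^*\in\partial h(z)$, then $\langle z^*,k\rangle\le h(z+k)-h(z)$ for all $k\in Z$.

**(A2)** If $z_0$ minimizes $h$ over a closed set $C$ and $\eta>0$, there are $z_1\in C$, $z_2\in Z$, $z_1^*\in N(C,z_1)$ and $z_2^*\in\partial h(z_2)$ with
$$\|z_1-z_0\|<\eta,\qquad\|z_2-z_0\|<\eta,\qquad\|z_1^*+z_2^*\|<\eta.$$

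Both are special cases of the hypotheses of [14, Section 3.2], which are:

- (C1), a chain rule for $\beta\circ f$, with $f$ convex and continuous and $\beta$ continuously differentiable;
- (C2), the dependence of $\partial f(z)$ only on the values of $f$ near $z$;
- (C3), the fuzzy optimality rule for a lower semicontinuous function plus finitely many Lipschitz functions;
- (C4), a product formula for separable functions.

Indeed, (A1) is (C1) with $\beta(t)=t$, and (A2) is (C3) for the sum $\delta_C+h$. Since $\eta$ is arbitrary, the choice among equivalent product norms does not matter.

**Definition 4** ([14, Definition 10]). *Let $F$ be closed, $(\bar x,\bar y)\in\operatorname{gph}F$, $\gamma\in(0,1]$ and $u\in X$. A pair $(v,x^*)\in Y\times X^*$ belongs to the critical set $\mathrm{SCr}^\gamma F(\bar x,\bar y)(u)$ if there are $t_n\downarrow0$, $\varepsilon_n\downarrow0$, unit vectors $u_n\in\operatorname{cone}B(u,\varepsilon_n)$ and $y_n^*\in Y^*$, vectors $v_n\in Y$, and*
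$$x_n^*\in D^*F\big(\bar x+t_nu_n,\ \bar y+t_n^{1/\gamma}v_n\big)(y_n^*)$$
*such that $\bar y\notin F(\bar x+t_nu_n)$ for all $n$, and*
$$\frac{\langle y_n^*,v_n\rangle}{\|v_n\|}\to1,\qquad\Big(v_n,\ t_n^{\frac{\gamma-1}{\gamma}}\|v_n\|^{\gamma-1}x_n^*\Big)\to(v,x^*)\ \text{ in norm}.$$

### 3.2 The tangency-coderivative condition

The following is [14, Theorem 11], with (C1)–(C4) replaced by their consequences (A1) and (A2).

**Theorem 5.** *Let $X,Y$ be Banach spaces, and let $\partial$ be a subdifferential on $X\times Y$ as in Section 3.1, satisfying (A1) and (A2). Let $F:X\rightrightarrows Y$ be closed, $(\bar x,\bar y)\in\operatorname{gph}F$, $\gamma\in(0,1]$ and $u\in X$. If*
$$(0,0)\notin\mathrm{SCr}^\gamma F(\bar x,\bar y)(u),$$
*then $F$ is metrically $\gamma$-subregular at $(\bar x,\bar y)$ in direction $u$.*

*Proof.* A change of origin preserves (A1) and (A2), so assume $(\bar x,\bar y)=(0,0)$. Put $S:=F^{-1}(0)$, and suppose that the conclusion fails.

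Fix $\varepsilon\in(0,1/6)$. Since (2) fails for $\delta=\varepsilon$ and $\tau=1/(\gamma\varepsilon^2)$, there is $(a,b)\in\operatorname{gph}F$ satisfying (3), with $a\in\operatorname{cone}B(u,\varepsilon)$ and $0<\rho\le\|a\|<\varepsilon$. Take $z_0,r,\theta,h$ from Lemma 3. By (4) we have $r<1$, and hence
$$r\le r^\gamma<\rho,\qquad\varepsilon r\le\theta\le\varepsilon.$$

*Step 1. The normal vector.* Apply (A2) to $h$ and $C=\operatorname{gph}F$ with $\eta=\varepsilon r$. Write $z_1=(x,y)$, $z_2=(x',y')$ and $z_1^*=(x^*,-y^*)$. Then $x^*\in D^*F(x,y)(y^*)$, and both $y$ and $y'$ lie within $\varepsilon r$ of $y_0$.

The second term of $h$ is $\theta$-Lipschitz, and $\|z_1^*+z_2^*\|\le\theta$. Therefore (A1), applied to $z_2^*$, gives
$$\langle y^*,q\rangle-\langle x^*,p\rangle\le\|y'+q\|-\|y'\|+2\theta(\|p\|+\|q\|)\qquad\text{for all }(p,q)\in Z. \tag{5}$$
Taking $q=0$, then $p=0$, and finally $(p,q)=(0,-y)$, we get
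$$\|x^*\|\le2\varepsilon r^{1-\gamma},\qquad\|y^*\|\le1+2\varepsilon, \tag{6}$$
$$\langle y^*,y\rangle\ge\|y'\|-\|y'-y\|-2\varepsilon\|y\|\ge(1-6\varepsilon)r>0. \tag{7}$$

*Step 2. The position of $x$.* By (4), $\|x-a\|<\varepsilon\rho+\varepsilon r\le2\varepsilon\rho$. Thus
$$\rho/2\le d(x,S)\le\|x\|\le2\varepsilon, \tag{8}$$
and in particular $0\notin F(x)$. Write $a=sw$ with $s>0$ and $\|w-u\|<\varepsilon$. Since $\rho\le s\|w\|$,
$$\|x/s-u\|<2\varepsilon\|w\|+\varepsilon\le2\varepsilon(1+\|u\|). \tag{9}$$

*Step 3. Passage to the limit.* Define
$$t:=\|x\|,\qquad\hat u:=x/t,\qquad v:=y/t^{1/\gamma},\qquad(\hat x^*,\hat y^*):=(x^*,y^*)/\|y^*\|.$$
The vectors $\hat u$ and $\hat y^*$ have norm one, and $\hat u\in\operatorname{cone}B(u,2\varepsilon(1+\|u\|))$ by (9). Since normals form a cone, $\hat x^*\in D^*F(t\hat u,t^{1/\gamma}v)(\hat y^*)$.

Now let $\varepsilon\to0$. Then $t\to0$ and $\|y\|/r\to1$. By (6) and (7),
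$$(1-6\varepsilon)\frac r{\|y\|}\le\frac{\langle y^*,y\rangle}{\|y\|}\le\|y^*\|\le1+2\varepsilon.$$
Hence $\|y^*\|\to1$ and $\langle\hat y^*,v\rangle/\|v\|\to1$. Finally, (4), (6) and (8) yield
$$\|v\|^\gamma=\frac{\|y\|^\gamma}{t}\le\frac{2r^\gamma}{\rho/2}<4\varepsilon^2\to0,$$
$$t^{\frac{\gamma-1}\gamma}\|v\|^{\gamma-1}\|\hat x^*\|=\frac{\|y\|^{\gamma-1}\|x^*\|}{\|y^*\|}\le\frac{2\varepsilon}{\|y^*\|}\Big(\frac r{\|y\|}\Big)^{1-\gamma}\to0.$$
Choose a sequence of values $\varepsilon\downarrow0$ along which $t$ decreases. The corresponding objects satisfy every requirement of Definition 4, so $(0,0)\in\mathrm{SCr}^\gamma F(0,0)(u)$. This contradicts the hypothesis. □

**Remark 6.** Compared with [14], the proof dispenses with the envelope of the residual and with the preliminary slope results (Theorems 6, 7, 9 and Proposition 8 there). Ekeland's principle is used once instead of twice, and the fuzzy rule has two summands instead of four. The long estimate of $\langle y_n^*,v_n\rangle/\|v_n\|$ is replaced by the substitution $q=-y$ in (5). The cases $u=0$ and $u\ne0$ are treated together, with one small parameter.

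**Remark 7.** Among other approaches, the closest are the nondirectional ones of Kruger [9, 10] and of Cuong and Kruger [3]. In [9, 10], one works on the graph with a family of weighted metrics. The Asplund space argument uses the fuzzy sum rule to pass from slopes to subgradients, and again to separate the residual from the indicator of the graph [10, Propositions 3.1 and 4.2]. In [3], nonlinear error bounds are reduced to linear ones through chain rules for slopes and subdifferentials.

Here no weight on $Y$ is needed, because $\theta\le\varepsilon$ holds automatically. The function $h$ is convex and Lipschitz on all of $Z$, so it needs neither localization nor a subdifferential chain rule. Testing (5) separates the two variables without a product formula or a duality mapping. This is why (C2), (C4) and the nonlinear part of (C1) can be omitted.
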